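\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\vx}{{\bf x}}
\newcommand{\va}{{\bf a}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vz}{{\bf z}}
\newcommand{\mB}{{\bf B}}
\newcommand{\mC}{{\bf C}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mP}{{\bf P}}
\newcommand{\mW}{{\bf W}}
\newcommand{\mS}{{\bm\Sigma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
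\newcommand{\T}{{\rm T}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\sgn}{{\rm sgn}}

\begin{document}

\title{A Short Proof of Linear Convergence of Kaczmarz Phase Retrieval with Data Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Jiao and Gu showed that near the signal, each step of the randomized Kaczmarz method for real phase retrieval in dimension $n$ reduces the mean squared error by a factor $1-C/n$, even if the same $O(n)$ Gaussian measurements are used again and again.
The difficulty is that the set of measurements with a wrong sign depends on the iterate.
Earlier proofs handle this set by order statistics and a union bound over subsets, by VC theory and chaining, or by Lipschitz approximation over a fine net of iterates.
We replace these arguments by a two-line deterministic inequality that eliminates both the iterate and the set.
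What remains is a Gaussian integral and a union bound over a $1/4$-net.
The proof holds in every dimension, has explicit constants, and gives every $C<1$.
Separately, we show that after spectral initialization the iterates stay near the signal except with exponentially small probability, which the original proof takes as a hypothesis.
\end{abstract}

\section{Introduction}

In real phase retrieval, a nonzero signal $\vx^*\in\R^n$ has to be found from the magnitudes
\begin{equation}\label{model}
y_r=|\va_r^\T\vx^*|,\quad r=1,\ldots,m,
\end{equation}
where the sensing vectors $\va_r$ are known.
The data do not distinguish $\vx^*$ from $-\vx^*$, so the error of an estimate $\vx$ is measured by
$$
\dist(\vx,\vx^*):=\min\left(\|\vx-\vx^*\|,\|\vx+\vx^*\|\right).
$$
Problems of this kind arise whenever a detector records intensities only \cite{shechtman}.

One of the cheapest solvers adapts the randomized Kaczmarz method for linear systems \cite{sv}.
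It draws one equation, guesses the missing sign from the current estimate, and projects onto the resulting hyperplane \cite{wei,lgl}.
This paper gives a short proof of the main theorem of Li, Jiao and Gu \cite[Theorem 1]{ljg}, which says that this step contracts the mean squared error.

\subsection{Motivation}

With finitely many measurements, the iterate depends on the sensing vectors that will be drawn later.
The contraction must therefore be proved for all points near $\vx^*$ at once.
If all guessed signs were right, this would be the textbook estimate for a sample covariance matrix.
The wrong signs add a second covariance matrix, summed over a set of indices that varies discontinuously with the iterate.
Most of the effort in the existing proofs goes into this second matrix.
Our aim is to show that it costs no more than the first.

\subsection{Related Works}

\subsubsection{Linear convergence of an iterative phase retrieval algorithm with data reuse \cite{ljg}}

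Li, Jiao and Gu bound the extreme singular values of all Gaussian submatrices of a given size by a union bound over subsets.
They bound the number of wrong signs through a limit theorem for order statistics and an implicit equation, and then let $n$ tend to infinity.
Our inequality \eqref{compare} appears in their Section 5.3, where it serves to count the wrong signs.

\subsubsection{Reshaped Wirtinger Flow and incremental algorithm for solving quadratic system of equations \cite{zzlc}}

Zhang, Zhou, Liang and Chi obtained a one-step contraction earlier.
They estimate the wrong-sign term at a fixed point, and make the estimate uniform by a Lipschitz relaxation of the indicator and a fine net, in the manner of \cite{cc}.
Hand, Leong and Voroninski \cite{hlv} control the same term by concentration of pseudo-Lipschitz functions.
Complex analogues are proved by Waldspurger \cite[Lemma 3.3]{wald} and by Huang and Wang \cite{hw}.

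\subsubsection{Phase retrieval via randomized Kaczmarz: theoretical guarantees \cite{tv} and Convergence of the randomized Kaczmarz method for phase retrieval \cite{jg}}

Both papers cover a finite, reused sample.
Tan and Vershynin use VC theory and chaining.
Jeong and G\"unt\"urk use a theorem on hyperplane tessellations and two truncated moment bounds, each proved by Lipschitz relaxation and a net.
Both also bound the probability of ever leaving the neighborhood of the signal by a stopping argument.
Their bound, like the one in \cite{hw}, is proportional to the squared initial error and does not decay with $n$.

\subsection{Main Contribution}

The new step is inequality \eqref{key}.
The covariance matrix $\mW$ of the wrong-sign vectors is much smaller in the direction $\vx^*$ than in its leading direction.
Writing $\|\mW\|=2\|\mW\|-\|\mW\|$, we bound the first term on a fixed coarse net and the second through the direction $\vx^*$.
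Taking positive parts then gives a sum of $m$ independent variables in which the iterate does not appear.
We never count the wrong signs, enumerate subsets, or approximate the iterate, and no theorem on random matrices or empirical processes is needed.

We also prove that the iterates never leave the neighborhood of the signal, except with exponentially small probability.
This addition goes beyond what is proved in \cite{ljg}, and the proof of the contraction does not use it.

\subsection{Organization}

Section 2 describes the algorithm and the model.
Section 3 states and proves the main theorem, and then states the addition.
Section 4 concludes.
Section 5 contains the Gaussian integral and the proof of the addition.

\section{Preliminary}

The vectors $\va_1,\ldots,\va_m\sim\mathcal{N}(0,\mI)$ are independent, and $\vx^*$ is fixed.
For a matrix, $\|\cdot\|$ is the operator norm. We write $[z]_+:=\max(z,0)$, and $\I$ denotes an indicator.

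\subsection{The Randomized Kaczmarz Method}

With $r=r_t$ the index drawn at time $t$, the update is
\begin{equation}\label{iteration}
\vx_t=\vx_{t-1}+\frac{y_r\,\sgn(\va_r^\T\vx_{t-1})-\va_r^\T\vx_{t-1}}{\|\va_r\|^2}\,\va_r .
\end{equation}
Any convention $\sgn(0)\in[-1,1]$ may be used.

\begin{algorithm}[ht]
\caption{Randomized Kaczmarz method for real phase retrieval.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\vx_0$ from the data by the truncated spectral method.
\FOR{$t=1,2,\ldots$}
\STATE Draw $r_t$ uniformly from $\{1,\ldots,m\}$, independently of the data and the past.
\STATE Compute $\vx_t$ from \eqref{iteration}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Finite Measurements}

The sampling rate is $\alpha:=m/n$.
As in \cite{ljg}, one step is averaged over the index $r_t$ alone, with the sensing vectors and $\vx_{t-1}$ held fixed. We denote this average by $\E_t$.
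The update does not depend on the lengths of the sensing vectors, so we put
$$
\vu_k:=\sqrt n\,\frac{\va_k}{\|\va_k\|},\qquad
s_k:=\vu_k^\T\vx^*,\qquad
\mP_k:=\mI-\frac{\vu_k\vu_k^\T}{n},\qquad
\mS:=\frac1m\sum_{k=1}^m\vu_k\vu_k^\T .
$$

By comparison of volumes, the unit sphere of a $d$-dimensional normed space has a $\rho$-net with at most $(1+2/\rho)^d$ points.
Fix a $1/4$-net $\cM$ of the Euclidean unit sphere of $\R^n$ with $|\cM|\le 9^n$.
Every symmetric matrix $\mB$ satisfies
\begin{equation}\label{net}
\|\mB\|\le 2\max_{\vw\in\cM}|\vw^\T\mB\vw|,
\end{equation}
because moving a unit vector to its nearest net point changes the quadratic form by at most $\|\mB\|/2$.
Both facts are standard; see \cite[Lemmas 5.2 and 5.4]{vershynin}.

\subsection{Initialization}\label{sec-init}

Truncated spectral initialization is due to Chen and Cand\`es \cite{cc}.
We use its guarantee in the form given in \cite[Proposition 1]{zzlc}, for the variant defined there.
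For each $\rho>0$ there are $\alpha_\rho,c_\rho>0$ such that $\alpha>\alpha_\rho$ implies
\begin{equation}\label{init}
\Pb\left(\dist(\vx_0,\vx^*)\le\rho\|\vx^*\|\right)\ge1-{\rm e}^{-c_\rho m}.
\end{equation}
Any initializer with this property will do, and the property is needed only for Theorem \ref{thm2}.

\section{Analysis of the Randomized Kaczmarz Method without Counting Wrong Signs}

\begin{thm}\label{thm1}
Let $0<\varepsilon<1$, $\delta:=\varepsilon/1024$ and $\alpha\ge2000/\varepsilon^2$.
With probability at least
\begin{equation}\label{probability}
1-{\rm e}^{-\varepsilon^2m/512}\ \ge\ 1-{\rm e}^{-3n}
\end{equation}
over the sensing vectors, the following holds simultaneously for all $\vx_{t-1}\in\R^n$. If
\begin{equation}\label{local}
\dist(\vx_{t-1},\vx^*)\le\delta\|\vx^*\|,
\end{equation}
then
\begin{equation}\label{bound}
\E_t\,\dist^2(\vx_t,\vx^*)\le\left(1-\frac{1-\varepsilon}{n}\right)\dist^2(\vx_{t-1},\vx^*).
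\end{equation}
\end{thm}

\begin{rem}
The choice $\varepsilon=1/2$ gives \cite[Theorem 1]{ljg} for every $n\ge1$, with $\alpha_0=8000$, $C_1=3$ and $C_2=1/2$ in the notation of that paper.
The point $\vx_{t-1}$ may depend on the sensing vectors in any way.
We have not optimized the constants. The limiting calculation in \cite{ljg} points to a much smaller $\alpha_0$, although the theorem there asserts only that some $\alpha_0$ exists.
\end{rem}

\begin{rem}
Condition \eqref{local} is not displayed in the statement in \cite{ljg}, but it is a hypothesis of that result: Step 4 of its proof requires the error at time $t-1$ to be sufficiently small.
Theorem \ref{thm2} below removes this hypothesis for the iterates of Algorithm \ref{alg}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1}]
There are three steps: the usual computation for one iteration, the elimination of the iterate, and a Chernoff bound.
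By scaling, assume $\|\vx^*\|=1$.
The events used below are unchanged when $\vx^*$ is replaced by $-\vx^*$.
So we may put $\ve_t:=\vx_t-\vx^*$ and assume $\|\ve_{t-1}\|=\dist(\vx_{t-1},\vx^*)\le\delta$.

{\bf Step 1)}
This step follows \cite{tv,jg,ljg}. For $\ve\in\R^n$ define
$$
\cS(\ve):=\{k:\ |s_k|\le|\vu_k^\T\ve|\},\qquad
\mW(\ve):=\frac1m\sum_{k\in\cS(\ve)}\vu_k\vu_k^\T .
$$
By definition,
\begin{equation}\label{compare}
\frac1m\sum_{k\in\cS(\ve)}s_k^2\le\ve^\T\mW(\ve)\,\ve\le\|\mW(\ve)\|\,\|\ve\|^2 .
\end{equation}
With $r=r_t$, the update \eqref{iteration} reads
\begin{equation}\label{recursion}
\ve_t=\mP_r\ve_{t-1}+\frac{b_t}{n}\vu_r,\qquad
b_t:=|s_r|\,\sgn(s_r+\vu_r^\T\ve_{t-1})-s_r .
\end{equation}
The two summands of $\ve_t$ are orthogonal, so
\begin{equation}\label{pythagoras}
\|\ve_t\|^2=\|\ve_{t-1}\|^2-\frac{(\vu_r^\T\ve_{t-1})^2}{n}+\frac{b_t^2}{n}.
\end{equation}
We always have $|b_t|\le2|s_r|$, and $b_t=0$ unless $r\in\cS(\ve_{t-1})$.
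Averaging over $r$ and using \eqref{compare} gives
\begin{equation}\label{onestep}
\E_t\|\ve_t\|^2\le\left(1-\frac{\lambda_{\min}(\mS)-4\|\mW(\ve_{t-1})\|}{n}\right)\|\ve_{t-1}\|^2 .
\end{equation}

{\bf Step 2)}
Let $\|\ve\|\le\delta$ and $\mW=\mW(\ve)$.
By \eqref{net}, some $\vw\in\cM$ has $\|\mW\|\le2\vw^\T\mW\vw$.
Together with \eqref{compare}, this yields
\begin{align}
\|\mW\|=2\|\mW\|-\|\mW\|
&\le\frac1m\sum_{k\in\cS(\ve)}\left(4(\vu_k^\T\vw)^2-\frac{s_k^2}{\delta^2}\right)\nonumber\\
&\le\frac1m\sum_{k=1}^m\left[4(\vu_k^\T\vw)^2-\frac{s_k^2}{\delta^2}\right]_+=:Z(\vw).\label{key}
\end{align}
The function $Z$ does not involve $\ve$. Let $\cE$ be the event that
$$
|\vw^\T\mS\vw-1|\le\frac\varepsilon4\quad\text{and}\quad Z(\vw)\le\frac\varepsilon8\qquad\text{for all }\vw\in\cM .
$$
On $\cE$, inequalities \eqref{net} and \eqref{key} give
\begin{equation}\label{good}
\|\mS-\mI\|\le\frac\varepsilon2,\qquad\sup_{\|\ve\|\le\delta}\|\mW(\ve)\|\le\frac\varepsilon8 .
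\end{equation}
Since $\dist(\vx_t,\vx^*)\le\|\ve_t\|$, inserting \eqref{good} into \eqref{onestep} proves \eqref{bound} on $\cE$.

{\bf Step 3)}
It remains to bound the probability that $\cE$ fails. We use one well-known fact, whose short proof is in Appendix \ref{proof-lem1}.

\begin{lem}\label{lem1}
If $\mB$ is symmetric and $\mI-2\mB$ is positive definite, then
$$
\E\exp(\vu_k^\T\mB\vu_k)\le\det(\mI-2\mB)^{-1/2}.
$$
\end{lem}

Fix $\vw\in\cM$. For $|\lambda|\le1/4$, the lemma gives
\begin{equation}\label{chisq}
\E\,{\rm e}^{\lambda(\vu_k^\T\vw)^2}\le(1-2\lambda)^{-1/2}\le{\rm e}^{\lambda+2\lambda^2}.
\end{equation}
By independence and Markov's inequality with $\lambda=\pm\varepsilon/16$,
$$
\Pb\left(|\vw^\T\mS\vw-1|>\varepsilon/4\right)\le2{\rm e}^{-\varepsilon^2m/128}.
$$
Next take $\mB=\frac14\vw\vw^\T-\frac{1}{16\delta^2}\vx^*\vx^{*\T}$, so that $mZ(\vw)/16=\sum_k[\vu_k^\T\mB\vu_k]_+$.
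Then $\mI-2\mB\succeq\mI/2$, and a $2\times2$ determinant gives
$$
\det(\mI-2\mB)=\frac12+\frac{1+(\vw^\T\vx^*)^2}{16\delta^2}\ge\frac1{16\delta^2}.
$$
As ${\rm e}^{[z]_+}\le1+{\rm e}^z$, the lemma shows that $\E\exp([\vu_k^\T\mB\vu_k]_+)\le1+4\delta$. Hence
$$
\Pb\left(Z(\vw)>\varepsilon/8\right)\le(1+4\delta)^m{\rm e}^{-\varepsilon m/128}\le{\rm e}^{-\varepsilon m/256}.
$$
By a union bound over $\cM$, the event $\cE$ fails with probability at most $3\cdot9^n{\rm e}^{-\varepsilon^2m/256}$.
Since $\varepsilon^2m/512\ge3.9\,n\ge\ln(3\cdot9^n)$, this proves \eqref{probability}.
\end{proof}

\begin{rem}
There is a matching lower bound, as in \cite[Remark 3]{ljg}.
Dropping $b_t^2$ in \eqref{pythagoras} shows that on $\cE$,
$$
\E_t\|\ve_t\|^2\ge\left(1-\frac{1+\varepsilon/2}{n}\right)\|\ve_{t-1}\|^2 .
$$
\end{rem}

\begin{rem}
The results of \cite{tv,jg} hold for all signals at once, and the proof above gives this too.
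Let $\|\ve\|\le\delta/2$, and let $\vz$ be a unit vector with $\|\vz-\vx^*\|\le\delta/2$.
By \eqref{compare} and the triangle inequality, $\|\mW^{1/2}\vz\|\le\delta\|\mW\|^{1/2}$, so \eqref{key} holds with $\vu_k^\T\vz$ in place of $s_k$ in the summands.
Letting $\vz$ run over a $\delta/2$-net gives \eqref{bound} for all signals, with radius $\delta/2$ and failure probability at most $3\cdot9^n(1+4/\delta)^n{\rm e}^{-\varepsilon^2m/256}$.
\end{rem}

The result established in \cite{ljg} is now proved.
Its printed statement can also be read in a stronger way, as a claim about the actual iterates with no hypothesis \eqref{local}.
That claim is true as well, and we prove it in Appendix \ref{proof-thm2}.

\begin{thm}\label{thm2}
For each $0<\varepsilon\le1/10$ there are $\alpha_0,n_0,C_1>0$, depending only on $\varepsilon$, with the following property.
If $n>n_0$ and $\alpha>\alpha_0$, then with probability at least $1-{\rm e}^{-C_1n}$ over the sensing vectors and the indices, the iterates of Algorithm \ref{alg} satisfy \eqref{local} and \eqref{bound} for all $t\ge1$.
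\end{thm}

\section{Conclusion}

The measurements with a wrong sign are nearly orthogonal to the signal.
Inequality \eqref{key} turns this observation directly into a bound on their covariance matrix, uniformly in the iterate.
Local contraction under data reuse then follows from the same net and the same Gaussian integral that handle a linear system.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem1}}\label{proof-lem1}

The variable $R=\|\va_k\|^2/n$ has mean one and is independent of $\vu_k$, and $\va_k^\T\mB\va_k=R\,\vu_k^\T\mB\vu_k$.
Jensen's inequality in $R$ and the Gaussian integral give
$$
\E\exp(\vu_k^\T\mB\vu_k)\le\E\exp(\va_k^\T\mB\va_k)=\det(\mI-2\mB)^{-1/2}.
$$

\subsection{Proof of Theorem \ref{thm2}}\label{proof-thm2}

Nothing from here on is needed for Theorem \ref{thm1}.
Measurements of bounded size will be handled by a martingale inequality.
For the few large ones we use the next lemma, proved in Appendix \ref{proof-lem2}.
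It says that over a short block of steps each measurement contributes only once, however often it is reused.

\begin{lem}\label{lem2}
Fix indices $r_1,\ldots,r_T$ with $1\le T\le n/5000$, and let $\cK$ be the set of their values.
With probability at least $1-4T{\rm e}^{-n/1000}$, simultaneously for all real $\beta_1,\ldots,\beta_T$, the sequence
$\vg_0=0$, $\vg_t=\mP_{r_t}\vg_{t-1}+\beta_t\vu_{r_t}/n$ satisfies
$$
\max_{t\le T}\|\vg_t\|^2\le6D^2,\qquad\text{where } D^2:=\frac1n\sum_{k\in\cK}\ \max_{t:\,r_t=k}\beta_t^2 .
$$
\end{lem}

Assume $\|\vx^*\|=1$, and choose the sign of $\vx^*$ so that $\|\ve_0\|=\dist(\vx_0,\vx^*)$. This choice does not affect $|s_k|$.
Take $\alpha_0=\max(2000/\varepsilon^2,\alpha_{\delta/2})$.
Call an event \emph{negligible} if its probability is at most ${\rm e}^{-cn}$ for all $n>n_0$, where $c,n_0>0$ depend only on $\varepsilon$.
Put
$$
T:=\lfloor n/5000\rfloor,\qquad\gamma:=\delta^2/40,\qquad\eta:=10^{-6}\gamma,
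$$
and fix $L$ with $2{\rm e}^{-L^2/8}\le\eta^2/8$, $L>0$.
Let $h_k:=s_k^2\,\I_{|s_k|>L}$. By Lemma \ref{lem1},
$$
\E\,{\rm e}^{h_k/4}\le1+{\rm e}^{-L^2/8}\,\E\,{\rm e}^{3s_k^2/8}\le1+2{\rm e}^{-L^2/8}\le{\rm e}^{\eta^2/8}.
$$
So for every fixed set $\cK$ of at most $N$ indices,
\begin{equation}\label{heavy}
\Pb\Big(\sum_{k\in\cK}h_k>\eta^2N\Big)\le{\rm e}^{-\eta^2N/8}.
\end{equation}
Let $\cE'$ be the event that $\cE$ holds, $\sum_{k=1}^mh_k\le\eta^2m$, and $\dist(\vx_0,\vx^*)\le\delta/2$.
Its complement is negligible by \eqref{probability}, \eqref{heavy} and \eqref{init}.

Divide time into blocks of $T$ steps. Consider one block, and relabel its times as $0,\ldots,T$.
In Steps 1--3 we show that on $\cE'$, outside a negligible event whose bound is the same for all blocks,
\begin{equation}\label{block}
\|\ve_0\|\le\delta/2\quad\Longrightarrow\quad\max_{t\le T}\|\ve_t\|\le\delta\ \text{ and }\ \|\ve_T\|\le\delta/2 .
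\end{equation}

{\bf Step 1)}
Write $\ve_t=\vf_t+\vg_t$, where $\vf_0=\ve_0$, $\vg_0=0$, and
$$
\vf_t=\mP_{r_t}\vf_{t-1}+\frac{b_t\,\I_{|s_{r_t}|\le L}}{n}\vu_{r_t},\qquad
\vg_t=\mP_{r_t}\vg_{t-1}+\frac{b_t\,\I_{|s_{r_t}|>L}}{n}\vu_{r_t},
$$
with $b_t$ from \eqref{recursion}.
The indices are independent of the sensing vectors, so we may condition on them and apply Lemma \ref{lem2}, and also \eqref{heavy} with $N=n$.
Since $b_t^2\,\I_{|s_{r_t}|>L}\le4h_{r_t}$, outside a negligible event we get
\begin{equation}\label{gsmall}
\max_{t\le T}\|\vg_t\|\le\sqrt{24}\,\eta\le5\eta .
\end{equation}

{\bf Step 2)}
As in \eqref{pythagoras},
$$
n\left(\|\vf_t\|^2-\|\vf_{t-1}\|^2\right)\le\xi_t:=b_t^2\,\I_{|s_{r_t}|\le L}-\min\left\{(\vu_{r_t}^\T\vf_{t-1})^2,L^2\right\},
$$
and $-L^2\le\xi_t\le4L^2$.
Let $\bar\xi_t$ be the conditional mean of $\xi_t$ given the data and all earlier indices.
Azuma's inequality \cite{azuma} states that a sum of at most $T$ martingale differences, each bounded in absolute value by $M$, exceeds $a>0$ with probability at most $\exp(-a^2/(2TM^2))$.
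Take $M=5L^2$ and $a=\eta n$. Then, outside a negligible event,
\begin{equation}\label{azuma}
\sum_{j=i+1}^{t}(\xi_j-\bar\xi_j)\le\eta n\qquad\text{for all }0\le i<t\le T .
\end{equation}

On $\cE'$ we also have
\begin{equation}\label{drift}
\bar\xi_t\le-\gamma\qquad\text{whenever }\|\ve_{t-1}\|\le\delta\text{ and }\|\vf_{t-1}\|\ge\delta/3 .
\end{equation}
Indeed, by \eqref{compare} and \eqref{good}, the mean of $b_t^2$ is at most $\varepsilon\delta^2/2\le\delta^2/20$.
Let $\vf$ be $\vf_{t-1}$ scaled down to norm $\delta/3$.
For $k\notin\cS(\vf)$ we have $(\vu_k^\T\vf)^2<s_k^2$, and therefore
$\min\{(\vu_k^\T\vf_{t-1})^2,L^2\}\ge(\vu_k^\T\vf)^2-h_k$.
By \eqref{good}, the mean of the minimum in $\xi_t$ is thus at least
$$
\vf^\T\left(\mS-\mW(\vf)\right)\vf-\eta^2\ge(1-\varepsilon)\frac{\delta^2}{9}-\eta^2\ge\frac{\delta^2}{10}-\eta^2 .
$$
Hence $\bar\xi_t\le-\delta^2/20+\eta^2\le-\gamma$.

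{\bf Step 3)}
Assume $\cE'$, \eqref{gsmall}, \eqref{azuma} and $\|\ve_0\|\le\delta/2$.
Let $1\le t\le T$, and suppose by induction that $\|\ve_i\|\le\delta$ for all $i<t$.
If $\|\vf_i\|\ge\delta/3$ for all $i<t$, then \eqref{azuma} and \eqref{drift} give
\begin{equation}\label{fsmall}
\|\vf_t\|^2\le\frac{\delta^2}{4}-\frac{\gamma t}{n}+\eta .
\end{equation}
Otherwise, start from the last $i<t$ with $\|\vf_i\|<\delta/3$ and use $\bar\xi_{i+1}\le4L^2$.
This gives $\|\vf_t\|^2\le\delta^2/9+4L^2/n+\eta$, which again implies \eqref{fsmall} when $n$ is large.
In particular $\|\vf_t\|\le1$, so \eqref{gsmall} yields
$$
\|\ve_t\|^2\le\frac{\delta^2}{4}-\frac{\gamma t}{n}+12\eta\le\delta^2 .
$$
This completes the induction.
At $t=T$ we have $\gamma T/n\ge10^{-4}\gamma=100\eta$, so $\|\ve_T\|\le\delta/2$, and \eqref{block} follows.

{\bf Step 4)}
Return to the original time labels, and let $\tau:=\inf\{t:\|\ve_t\|>\delta\}$.
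By \eqref{block} and a union bound over the first $n^2$ blocks, the event $\{\tau\le n^2\}$ is negligible.
For later times we use the stopping argument of \cite{tv,jg}.
Fix data in $\cE'$, and put $q:=1-(1-\varepsilon)/n$.
The event $\{\tau\ge t\}$ is determined before step $t$ and implies $\|\ve_{t-1}\|\le\delta$.
So, averaging over the indices, \eqref{onestep} and \eqref{good} give
$$
\delta^2\,\Pb(\tau=t)\le\E\left[\|\ve_t\|^2\,\I_{\tau\ge t}\right]\le q\,\E\left[\|\ve_{t-1}\|^2\,\I_{\tau\ge t-1}\right]\le\cdots\le q^t\delta^2 .
$$
Thus $\Pb(n^2<\tau<\infty)\le q^{n^2}/(1-q)\le2n{\rm e}^{-n/2}$.
Outside a negligible event, then, $\cE$ holds and $\tau=\infty$. This gives \eqref{local}, and hence \eqref{bound}, for all $t\ge1$.

\subsection{Proof of Lemma \ref{lem2}}\label{proof-lem2}

Put $\vv_k:=\vu_k/\sqrt n$.
For a fixed $m\times m$ matrix $\mC$ of Frobenius norm at most one, let $X(\mC):=\sum_{k\ne l}C_{kl}\vv_k^\T\vv_l$.
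We first check the following bound of Hanson--Wright type \cite{hanson}:
\begin{equation}\label{chaos}
\Pb\left(|X(\mC)|>1/4\right)\le2{\rm e}^{-n/512}.
\end{equation}
We may assume that $\mC$ is symmetric with zero diagonal, so that its eigenvalues satisfy $\sum\nu_i=0$ and $\sum\nu_i^2\le1$.
The variable $\sum_{k,l}C_{kl}\va_k^\T\va_l$ is a sum of $n$ independent Gaussian quadratic forms with matrix $\mC$.
Its conditional mean given $\vv_1,\ldots,\vv_m$ is $\mu^2X(\mC)$, where $\mu:=\E\|\va_1\|\ge\E\|\va_1\|_1/\sqrt n\ge\sqrt{n/2}$.
By Jensen's inequality and the second inequality in \eqref{chisq},
$$
\E\,{\rm e}^{\pm\mu^2X(\mC)/32}\le\prod_i(1\mp\nu_i/16)^{-n/2}\le{\rm e}^{n/512}.
$$
Markov's inequality now gives \eqref{chaos}.

Let $V$ be the space of sequences $c=(c(0),\ldots,c(T))$ in $\R^m$ such that $c(0)=0$ and each $c(t)-c(t-1)$ is supported on the coordinate $r_t$.
It has dimension $T$, and we give it the norm $\|c\|_V:=\max_t\|c(t)\|$.
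For given $1\le t\le T$, let $t_k$ be the last time $j\le t$ with $r_j=k$, or $0$ if there is none.
Define bilinear forms on $V$ by
$$
F_t(c,d):=\sum_{k\ne l}c_k(t)\,d_l(t)\,\vv_k^\T\vv_l,\qquad
G_t(c,d):=\sum_{k\ne l}c_k(t)\,d_l(t_k)\,\vv_k^\T\vv_l .
$$
For unit vectors $c,d\in V$, both coefficient matrices have Frobenius norm at most one.
As in \eqref{net}, the norm of a bilinear form is at most twice its largest absolute value on pairs from a $1/4$-net of the unit sphere of $V$.
By \eqref{chaos}, all $2T$ forms therefore have norm at most $1/2$, except with probability at most
$4T\cdot81^T{\rm e}^{-n/512}\le4T{\rm e}^{-n/1000}$.

Suppose they do, and let $\beta_1,\ldots,\beta_T$ be arbitrary, with $\beta_0:=0$.
Since $\vg_t-\vg_{t-1}$ is a multiple of $\vv_{r_t}$, there is $c\in V$ with $\vg_t=\sum_kc_k(t)\vv_k$ for all $t$.
The recursion gives $\vv_k^\T\vg_{t_k}=\beta_{t_k}/\sqrt n$, and $c_k(t_k)=c_k(t)$. Hence
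$$
\|c(t)\|^2+G_t(c,c)=\sum_kc_k(t)\,\vv_k^\T\vg_{t_k}=\frac1{\sqrt n}\sum_kc_k(t)\,\beta_{t_k}\le D\,\|c\|_V .
$$
At a time $t$ where $\|c(t)\|$ is largest, this gives $\|c\|_V\le2D$.
Finally, for every $t$,
$$
\|\vg_t\|^2=\|c(t)\|^2+F_t(c,c)\le\tfrac32\|c\|_V^2\le6D^2 .
$$

\end{document}
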